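# Limits of linear programming for low rank matrix completion over $\mathbb{F}_2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose $X^\star$ is the product of uniformly random $n\times r$ and $r\times n$ matrices over $\mathbb{F}_2$, and each entry is revealed independently with probability $p$. Saunderson, Fazel and Hassibi proposed a linear programming method for completing $X^\star$. Their experiments suggested that about $n\log n$ entries suffice at fixed rank. We prove that for fixed $r\ge2$ the method needs order $n^{3/2}$ entries, and that its second linear program has a sharp threshold at $np^2=2\log(2^r-2)$. We then show that the exponent $3/2$ is a limitation of general linear programs. For every $\epsilon>0$ and all sufficiently large $r$, no program with $R=n^{c(\epsilon)\min\{r,\log n\}}$ inequalities recovers $X^\star$ from $n^{3/2-\epsilon}$ entries. Here the data may enter only by fixing the revealed entries, and recovery must tolerate errors of size $1/R$ in those entries. When $r\to\infty$ and $2^r\le\sqrt n$, the exponent $3/2$ is therefore optimal for polynomial-size programs with inverse-polynomial tolerance.**

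## I. Introduction

Saunderson, Fazel and Hassibi [1] complete a low rank binary matrix by inferring short parity checks among its rows and columns. They prove that a linear algebraic version of this idea works from about $n^{5/3}$ random entries of a large random matrix of fixed rank. They also give a linear programming (LP) version, whose analysis they leave open. In their experiments it comes within a small, perhaps logarithmic, factor of the counting bound $r(2n-r)$. We ask how far this LP, or any other, can go.

Other methods indicate what one might hope for. Belief propagation for the problem is studied in [2]. Under an incoherence condition, $O(nr\log n)$ entries identify the matrix [3]. If $2^r\le\sqrt n$, the sign matrix $(-1)^{X^\star}$ has real rank $2^r$ and bounded coherence, so nuclear norm minimization recovers it from $O(2^rn\log n)$ entries [3, Theorem 1].

Earlier lower bounds for LPs do not answer our question. Those of [4], [5] apply to general LPs but concern worst-case instances, and those of [7] concern particular hierarchies for decoding LDPC codes. The closest work is that of Brown-Cohen and Raghavendra [6], who treat general LPs that refute random constraint satisfaction problems. Their theorem requires a predicate supporting a pairwise uniform distribution, so it excludes two-variable constraints such as $u_i^Tv_j=X^\star_{ij}$. For two-variable constraints, the Sherali–Adams hierarchy can even imitate spectral methods [8].

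In Sections IV and V we prove that, for large $r$, every LP of size $n^{c\min\{r,\log n\}}$ needs $n^{3/2-\epsilon}$ entries to recover $X^\star$ stably (Theorem 1). The model and the meaning of stability are given in Section III, along with an LP of size $O(n^3)$ that attains the exponent. In Section VI we analyze the method of [1] at fixed rank, with no stability assumption (Theorem 2). That analysis disproves the logarithmic growth suggested by the experiments.

## II. Notation and preliminaries

Throughout, $X^\star=U_1U_2^T$, where $U_1,U_2\in\mathbb{F}_2^{n\times r}$ are independent and uniform. The set $\Omega\subseteq[n]\times[n]$ contains each position independently with probability $p$, and $P_\Omega$ restricts a matrix to $\Omega$. Inside an LP we regard $X^\star$ as a real $0/1$ matrix. The *label* of a row or column is the corresponding row of $U_1$ or $U_2$. Two rows *conflict* if in some column both are revealed and they differ. "With high probability" means with probability tending to one as $n\to\infty$.

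For a function on a product probability space, $f=\sum_Sf^{=S}$ is the orthogonal (Efron–Stein) decomposition. We write $f^{=j}$ and $f^{\le j}$ for the sums over $|S|=j$ and $|S|\le j$. We need two bounds on these components.

**Lemma 1.** *Suppose each coordinate is uniform on at most $N$ points, and $\beta\le f\le2$ with $0<\beta<1/4$. Then $\|f^{\le j}\|_2\le e\,(N\log(2/\beta))^{j/2}\,\mathbb{E}f$.*

*Proof.* Let $q=\log(2/\beta)$ and $g=f^{\le j}$. Hypercontractivity [11, Theorem 10.21] gives $\|g\|_q\le(qN)^{j/2}\|g\|_2$. Now use $\|g\|_2^2\le\|g\|_q\|f\|_{q/(q-1)}$ and $\|f\|_{q/(q-1)}\le(2/\mathbb{E}f)^{1/q}\mathbb{E}f\le e\,\mathbb{E}f$. □

**Lemma 2** (Keller, Lifshitz and Marcus [10, Theorem 1.5])**.** *Let $\mathcal{A}$ be an event of probability $\alpha$ in a product of copies of a finite probability space, and let $\Gamma>1$. Suppose that fixing any $t$ coordinates increases its probability by a factor of at most $\Gamma^t$. Then, for an absolute constant $C$ and $1\le j\le\frac14\log(1/\alpha)$,*
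$$\|1_{\mathcal{A}}^{=j}\|_2^2\le\alpha^2\big(C\Gamma^2\log(1/\alpha)/j\big)^j.$$

## III. Basic strategy

### A. Linear programming decoders

**Definition 1.** *An* LP decoder *is a polyhedron $Q$ with coordinates $(X,y)\in\mathbb{R}^{n\times n}\times\mathbb{R}^m$, together with a linear objective $\ell$ bounded above on $Q$. Both may depend on $n,r,p$, but not on the data. Its* size *is the number of inequalities describing $Q$. Put*
$$\Phi(X)=\max\{\ell(X,y):(X,y)\in Q\},$$
*with $\Phi(X)=-\infty$ if there is no such $y$.*

The decoder maximizes $\Phi$ subject to $P_\Omega(X)=P_\Omega(X^\star)$. Equations and auxiliary variables are free, and no symmetry is assumed.

**Definition 2.** *The decoder* recovers $X^\star$ $\eta$-stably *if $\Phi(X^\star)>-\infty$ and every real $X$ with*
$$\Phi(X)\ge\Phi(X^\star),\qquad\|P_\Omega(X-X^\star)\|_\infty\le\eta$$
*satisfies $\sum_{i,j}|X_{ij}-X^\star_{ij}|<n^2/4$.*

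The LP of [1], for checks of weight at most $s\le3$, is as follows. It has $X\in[0,1]^{n\times n}$ and a variable $Y_S\in[0,1]$ for each nonempty set $S$ of at most $s$ rows. The constraints are
$$Y_S\le\|(X_{ij})_{i\in S}-o\|_1\quad\text{for all columns }j\text{ and all }o\in\{0,1\}^S\text{ of odd weight}.\tag{1}$$
Variables $Z_S$ for sets of columns are defined symmetrically. Call $S$ a *candidate* if no column is fully revealed on $S$ with odd sum. For all other $S$, (1) forces $Y_S=0$. The objective is the sum of the $Y_S$ and $Z_S$, each divided by the number of candidates of the same size on its side.

The data thus choose among polynomially many decoders, a freedom that Theorem 1 allows. With equal weights we get the following upper bound, a stable form of the argument in [1, Lemma 3].

**Proposition 1.** *If $2^r\le\sqrt n$ and $p\ge3\sqrt{\log n/n}$, the decoder that maximizes $\sum_{|S|=2}(Y_S+Z_S)$ subject to (1) recovers $X^\star$ $n^{-3}$-stably with high probability. Its size is $O(n^3)$.*

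*Proof.* With high probability, rows with different labels differ in at least $n/3$ columns. Each such pair then conflicts except with probability $e^{-np^2/3}\le n^{-3}$. The same holds for columns. Every label occurs at least $\sqrt n/2$ times on each side, so with high probability every pair of labels has a revealed entry.

Take $X$ as in Definition 2, with optimal $Y,Z$. Conflicting pairs have value at most $2\eta$. Since $\Phi(X)\ge\Phi(X^\star)$, pairs with equal labels have value at least $1-2n^2\eta$. Hence $\|X-X^\star\|_\infty\le\eta+4n^2\eta$. □

### B. Outline of the lower bound

We construct a signed combination of fresh low rank matrices that nearly agrees with $X^\star$ on $\Omega$ and satisfies every inequality of the decoder. From [6] we take the idea of a low-degree polynomial in the instance, analyzed after fixing a few constraints.

The main new step is Proposition 2. Conditioning on the revealed entries directly would create correlations along long paths of $\Omega$. We perturb the conditional laws so that these correlations vanish exactly, while the constraints still hold exactly. Indexing local laws by closed sets is standard; see, e.g., [9].

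## IV. Local densities

Fix disjoint finite sets $A,B$ of rows and columns, bits $x_{ij}$ for $(i,j)\in A\times B$, and integers $k\ge1$ and $\bar r\ge20k$. Put $z=2^{-\bar r}$.

A *labeling* $\sigma$ assigns nonzero vectors $u_i,v_j\in\mathbb{F}_2^{\bar r}$ to the rows and columns. Let $\nu$ be the uniform law on labelings, with expectation $\mathbb{E}$. A subscript $0$ denotes the uniform law in which zero vectors are also allowed.

We view $E\subseteq A\times B$ both as a bipartite graph on its endpoints $V(E)$ and as a binary matrix. A labeling *satisfies* $E$ if $u_i^Tv_j=x_{ij}$ on $E$. A vertex set $S$ is *closed* if no vertex outside $S$ has two neighbors in $S$. Intersections of closed sets are closed. We write $E[S]$ for the set of edges inside $S$.

In this section $G$ is a graph with rows $I$, columns $J$ and edge set $E$, where $|I|+|J|\le2k$ and $|E|\le k$. Isolated vertices are allowed.

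### A. Types and monomials

The *type* of a labeling of $G$ is $(K_\sigma,L_\sigma,M_\sigma)$. Here $K_\sigma\subseteq\mathbb{F}_2^I$ and $L_\sigma\subseteq\mathbb{F}_2^J$ are the spaces of linear relations among the $u_i$ and among the $v_j$, and $M_\sigma=(u_i^Tv_j)$. For subspaces $K,L$ write
$$d=\dim K+\dim L,\qquad a=\dim K^\perp,\qquad b=\dim L^\perp,$$
$$\mathcal{M}_{K,L}=\{M\in K^\perp\otimes L^\perp:M_e=x_e\text{ for all }e\in E\}.$$
Call $(K,L,M)$ *admissible* if $K$ and $L$ contain no unit vectors and $M\in\mathcal{M}_{K,L}$. Satisfying labelings have admissible types.

**Lemma 3.** *(i) Each admissible type has $\Pr_0$-probability at least $\frac12z^d2^{-ab}$. Its labelings form one orbit under the maps $(u_i,v_j)\mapsto(gu_i,g^{-T}v_j)$ with $g$ invertible.*

*(ii) If $S$ is closed, every satisfying labeling of $G[S]$ extends to one of $G$.*

*Proof.* (i) The relations in $K$ and $L$ hold with probability $z^d$, and they leave $a$ free row vectors and $b$ free column vectors. The former are independent with probability at least $1-2^az$. Given this, the $a\times b$ matrix of products is uniform. Given that matrix, the column vectors are independent with probability at least $1-2^{a+b}z$.

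For the orbit, let $\phi(\kappa)=\sum_i\kappa_iu_i$ and $\psi(y)=(v_j^Ty)_j$. The type determines $\ker\phi$, $\operatorname{im}\psi$ and $\psi\phi$. Given $\phi',\psi'$ of the same type, define $g$ on $\operatorname{im}\phi$ by $g\phi=\phi'$. Extend it so that it maps $\ker\psi$ isomorphically onto $\ker\psi'$. Then extend it to the whole space subject to $\psi'g=\psi$. Since $\ker g\subseteq\ker\psi$, the map $g$ is invertible.

(ii) Let $(K,L,M)$ be the type on $S$, and pad $K$ and $L$ with zeros. A column outside $S$ has at most one prescribed entry in the rows of $S$. Since $K$ contains no unit vector, we can fill in that part of the column with an element of $K^\perp$. Treat outside rows likewise, and copy $x$ on the remaining block. The result is an admissible type of $G$, and (i) finishes the proof. □

For $H\in\mathbb{F}_2^{I\times J}$ define the *monomial*
$$m=m_{K,L,H}=1[K\subseteq K_\sigma,\ L\subseteq L_\sigma]\,(-1)^{\langle H,M_\sigma\rangle}.$$
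On satisfying labelings it depends, up to sign, only on the class of $H$ modulo
$$N_{K,L}=K\otimes\mathbb{F}_2^J+\mathbb{F}_2^I\otimes L+\mathbb{F}_2^E.$$
This is the annihilator of the directions of $\mathcal{M}_{K,L}$. Möbius inversion on subspaces and Fourier inversion on $\mathcal{M}_{K',L'}$ therefore give, on satisfying labelings,
$$1[\text{type}=(K,L,M)]=\sum_{K'\supseteq K,\,L'\supseteq L}\frac{\mu(K,K')\mu(L,L')}{|\mathcal{M}_{K',L'}|}\sum_{[H]}(-1)^{\langle H,M\rangle}m_{K',L',H}.\tag{2}$$
The outer sum is over admissible $(K',L',M)$, and $|\mu(K,K')|=2^{\binom t2}$ for $t=\dim K'-\dim K$.

Take one monomial for each class $[H]$ and each pair $(K,L)$ occurring in an admissible type. Their number equals the number of admissible types, so by (2) they form a basis for the functions of an admissible type.

Say that $S$ *carries* $m$ if $K$ and $L$ are supported on $S$ and $H-H|_S\in N_{K,L}$, where $H|_S$ keeps only the entries inside $S$. Restriction to such an $S$ preserves $N_{K,L}$. So if two sets carry $m$, their intersection does too. Each basis monomial thus has a smallest closed carrier $S(m)$, and we choose its $H$ supported inside $S(m)$.

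### B. Conditional moments

Let $\pi_G$ be the uniform law on satisfying labelings. Let $\operatorname{rk}(H)$ be the rank of $H$ as a bilinear form on $K^\perp\times L^\perp$, and put
$$h=\min_{F\subseteq E}\operatorname{rk}(H+F),\qquad w(m)=d+\max\{1,h\}.$$
The weight $w$ depends only on $K$, $L$ and the class of $H$. Enlarging $K$ or $L$ by one dimension lowers each rank by at most one, so it never decreases $w$.

**Lemma 4.** *We have $2^{|E|}\Pr_0[\sigma\text{ is nonzero and satisfies }E]=1\pm2^{3k}z$. For a basis monomial $m$ and $S=S(m)$,*
$$|\pi_G(m)-\pi_{G[S]}(m)|\le2^{4k+3}z^{w(m)}.$$

*Proof.* Treating the $\bar r$ coordinates separately gives $\mathbb{E}_0m_{K,L,H}=z^{d+\operatorname{rk}(H)}$. Expand the indicator of satisfying $E$ as
$$2^{-|E|}\sum_{F\subseteq E}(-1)^{\langle F,x+M_\sigma\rangle}.$$
Expand the indicator that all labels are nonzero by inclusion–exclusion. Setting labels to zero strictly enlarges $K$ or $L$, because these contain no unit vectors. There are at most $2^{3k}$ terms, so
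$$2^{|E|}\,\mathbb{E}_0\big[m\cdot1[\text{nonzero, satisfying}]\big]=z^dT\pm2^{3k}z^{w(m)},\qquad T=\sum_{F\subseteq E:\ \operatorname{rk}(H+F)=0}(-1)^{\langle F,x\rangle}.$$
The case $m=1$ is the first assertion. Since $|T|\le2^k$, and $T=0$ when $h\ge1$, dividing gives
$$|\pi_G(m)-z^dT|\le2^{4k+2}z^{w(m)}.$$

The same estimate holds in $G[S]$, where the weight is no smaller. It remains to check that $T$ is the same in both graphs. Suppose $\operatorname{rk}(H+F)=0$ and $j\notin S$ is a column. The $j$th unit vector lies in $L^\perp$, so column $j$ of $F$ lies in $K$ and is supported on $S$. It has weight at most one because $S$ is closed, and hence it is zero. The same applies to rows, so $F\subseteq E[S]$. □

### C. Construction

**Proposition 2.** *There are functions $\rho_E$, for $|E|\le k$, depending only on the labels of $V(E)$, such that $\rho_\emptyset=1$ and*

*(a) $\frac12\le\rho_E(\sigma)\le2^{k+1}$ if $\sigma$ satisfies $E$, and $\rho_E(\sigma)=0$ otherwise;*

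*(b) $\mathbb{E}[\rho_E\mid\sigma_S]=\rho_{E[S]}$ whenever $S$ is closed for $E$. In particular $\mathbb{E}\rho_E=1$.*

*Proof.* We define $\rho_G$ by induction on the number $v$ of vertices, starting from $\rho=1$ for the empty graph. If $G$ has an isolated vertex $i$, set $\rho_G=\rho_{G-i}$. Properties (a) and (b) are then inherited, and $\rho_G$ depends only on $E$.

Otherwise let $\rho_G$ be the unique function of the type that vanishes on violating labelings and has, for each basis monomial $m$,
$$\mathbb{E}[\rho_Gm]=\begin{cases}\pi_G(m)&\text{if }S(m)=I\cup J,\\ \mathbb{E}[\rho_{G[S(m)]}\,m]&\text{otherwise.}\end{cases}$$

*Property (b).* Let $S$ be a proper closed set. By Lemma 3(i), it suffices to compare $\rho_G$ and $\rho_{G[S]}$ against each basis monomial $m$ of $G[S]$. By Lemma 3(ii), $m$ does not vanish identically on satisfying labelings of $G$. There it equals $\pm m'$ for a basis monomial $m'$ of $G$ with $S(m')\subseteq S$. By Lemma 3(ii) again, the same equality holds on satisfying labelings of $G[S]$. The definition and the induction hypothesis give
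$$\mathbb{E}[\rho_Gm']=\mathbb{E}[\rho_{G[S(m')]}m']=\mathbb{E}[\rho_{G[S]}m'].$$

*Moments.* We claim that every monomial satisfies
$$|\mathbb{E}[\rho_Gm]-\pi_G(m)|\le3^v\,2^{4k+3}z^{w(m)}.\tag{3}$$
If $G$ has no isolated vertex, this follows from Lemma 4 and induction.

Suppose row $i$ is isolated; columns are symmetric. We show that averaging $m$ over all $u_i\in\mathbb{F}_2^{\bar r}$ gives $z^tm'$, where $m'$ is a monomial of $G-i$ and $t+w(m')\ge w(m)$. Let $H_i$ be row $i$ of $H$.

- If some $\kappa\in K$ has $\kappa_i=1$, adding $\kappa H_i$ to $H$ clears row $i$ without changing $m$. Averaging then gives a factor $z$ and replaces $K$ by its subspace with $i$th coordinate zero. This lowers $d$ by one and preserves all ranks.
- Otherwise, averaging adjoins $H_i$ to $L$ and deletes row $i$. This does not decrease $w$.

The average over nonzero $u_i$ is $(1-z)^{-1}$ times the difference of the full averages of $m$ and $m\cdot1[u_i=0]$. The latter is a monomial of weight at least $w(m)$. Since $2/(1-z)\le3$, (3) follows.

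*Property (a).* For fixed $K,L$, one class has $h=0$, and at most $2^{2kh}$ classes have a given $h\ge1$. Hence $\sum_{[H]}z^{w(m)}\le2^{2k+2}z^{d+1}$.

In (2), at most $2^{2kt}$ pairs $(K',L')$ have total dimension $d+t$. Each has $|\mu(K,K')\mu(L,L')|\le2^{kt}$ and $|\mathcal{M}_{K',L'}|\ge2^{ab-2kt-k}$. By (3), the masses that $\rho_G\nu$ and $\pi_G$ give to an admissible type differ by at most
$$z^d2^{-ab}\cdot2^{11k+5}z\sum_{t\ge0}(2^{5k}z)^t\le\tfrac18z^d2^{-ab}.$$
By Lemma 3(i), this is at most a quarter of the mass under $\pi_G$. So $\rho_G$ lies between $3/4$ and $5/4$ times the density of $\pi_G$. On satisfying labelings that density lies between $1$ and $2^k/(1-2^{3k}z)$, by Lemma 4. □

## V. A lower bound for general linear programs

Fix $0<\epsilon<1/2$ and let $n$ be large in terms of $\epsilon$. Assume that
$$p=n^{-1/2-\epsilon},\qquad|A|,|B|\le n,\qquad2^{\bar r}\le n^{\epsilon/100},\qquad k=\lfloor\bar r/20\rfloor\ge100/\epsilon.$$
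Put $\beta=n^{-\epsilon k/100}\le1/n$ and $\Gamma=n^{\epsilon/50}$.

### A. A signed expectation

For $F\subseteq A\times B$ with $|F|\le k$, let
$$\omega_F=\prod_{e\in F}\frac{1[e\in\Omega]-p}{1-p},\qquad\Delta_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\rho_{F'}.$$
The $\omega_F$ are orthogonal functions of $\Omega$, with second moments at most $(2p)^{|F|}$. For a function $f$ of the labeling, define the random variable
$$\tilde{\mathbb{E}}f=\sum_{|F|\le k}\omega_F\,\mathbb{E}[f\Delta_F].$$
Since $\mathbb{E}\Delta_F=0$ for $F\ne\emptyset$, we have $\tilde{\mathbb{E}}1=1$.

Conditioned on $E\subseteq\Omega$, where $|E|\le k$, we can write $\tilde{\mathbb{E}}f=P_0+\dots+P_k$ with
$$P_j=\sum_{|F|=j,\ F\cap E=\emptyset}\omega_F\,\mathbb{E}[fh_F],\qquad h_F=\sum_{E'\subseteq E,\ |E'|+|F|\le k}\Delta_{E'\cup F}.$$
If $|E|+|F|\le k$, Möbius inversion gives
$$h_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\rho_{E\cup F'},\tag{4}$$
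which vanishes unless $\sigma$ satisfies $E$. In particular $P_0=\mathbb{E}[f\rho_E]$.

### B. Analysis

**Lemma 5.** *If $\beta\le f\le2$ and $1\le j\le k$, then $\|P_j\|_2\le2n^{-\epsilon j/3}$. If also $j+|E|\le k$, then $\|P_j\|_2\le2n^{-\epsilon j/3}P_0$.*

*Proof.* Let $W=V(E)$ and $|F|=j$. The function $h_F$ depends only on the labels of $W\cup V(F)$, and $|h_F|\le2^{3k+1}$. We claim that for $S\supseteq W$,
$$\mathbb{E}[h_F\mid\sigma_S]=0\quad\text{unless}\quad|V(F)\setminus S|\le j/2.\tag{5}$$

Enlarge $S$ to $S'$ by repeatedly adding a vertex with two $F$-neighbors in the current set. Then $S'$ is closed for every subgraph of $E\cup F$. If some edge of $F$ is not inside $S'$, Proposition 2(b) shows that toggling this edge cancels the terms of $\mathbb{E}[h_F\mid\sigma_{S'}]$ in pairs. Otherwise every vertex of $V(F)\setminus S$ was added, each by means of two new edges. This proves (5).

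Now fix $\sigma_W=\tau$, and denote restrictions by a subscript $\tau$. By (5) and Cauchy–Schwarz,
$$\big(\mathbb{E}[f_\tau h_{F,\tau}]\big)^2\le2^{6k+2}\sum_S\|f_\tau^{=S}\|_2^2,$$
where $S\subseteq V(F)\setminus W$ ranges over the sets with $|V(F)\setminus(S\cup W)|\le j/2$.

A given $S$ has $|S|\le2j$ and occurs for at most $(2n)^{j/2}(25k^2)^j$ sets $F$. To see this, choose $\lfloor j/2\rfloor$ further vertices, and then choose $j$ edges among at most $5k$ vertices. Lemma 1 now gives
$$\Big(\sum_F(2p)^j\big(\mathbb{E}[f_\tau h_{F,\tau}]\big)^2\Big)^{1/2}\le2^{3k+1}e\,\big(9k\,2^{\bar r}\log(2/\beta)\,n^{-\epsilon/2}\big)^j\,\mathbb{E}f_\tau\le n^{-\epsilon j/3}\,\mathbb{E}f_\tau.$$
Averaging over $\tau$ with the triangle inequality proves the first bound.

If $j+|E|\le k$, then by (4) only those $\tau$ that satisfy $E$ contribute. For them $\rho_E\ge1/2$, which proves the second bound. □

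**Lemma 6.** *Let $\beta\le f\le2$ and $\beta\le\theta<1$. Put $\gamma=\min\{\mathbb{E}[f\rho_E]:\Gamma^{|E|}\le1/\theta\}$. Then $\Pr[\tilde{\mathbb{E}}f<\gamma/2]<\theta$.*

*Proof.* Suppose the event $\mathcal{A}=\{\tilde{\mathbb{E}}f<\gamma/2\}$ has probability at least $\theta$. Choose $E$ to maximize $\Gamma^{-|E|}\Pr[\mathcal{A}\mid E\subseteq\Omega]$, and work conditionally on $E\subseteq\Omega$.

The conditional probability $\alpha$ of $\mathcal{A}$ is at least $\Gamma^{|E|}\theta$. Hence $\Gamma^{|E|}\le1/\theta$, so $|E|\le k/2$ and $P_0\ge\gamma\ge\beta$.

By maximality, and since $1/(1-p)\le\Gamma$, the hypothesis of Lemma 2 holds. Thus
$$\|1_{\mathcal{A}}^{=j}\|_2\le\alpha n^{\epsilon j/10}\qquad\text{for all }j\ge1.$$
For $j>\frac14\log(1/\alpha)$ this follows instead from $\|1_{\mathcal{A}}\|_2=\sqrt\alpha\le\alpha e^{2j}$.

If $j+|E|>k$, then $j>k/2$, and so $1\le P_0/\beta\le n^{\epsilon j/50}P_0$. Lemma 5 therefore gives $\|P_j\|_2\le2n^{-\epsilon j/3+\epsilon j/50}P_0$ for every $j\ge1$. The mean of $\tilde{\mathbb{E}}f$ on $\mathcal{A}$ is then at least
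$$P_0-\alpha^{-1}\sum_{j\ge1}\|P_j\|_2\,\|1_{\mathcal{A}}^{=j}\|_2\ge P_0\Big(1-2\sum_{j\ge1}n^{-\epsilon j/5}\Big)>\gamma/2,$$
a contradiction. □

These two lemmas give our main result.

**Theorem 1.** *For every $0<\epsilon<1/2$ there are $c>0$ and $r_0$ such that the following holds for all large $n$. Let $r\ge r_0$, $p\le n^{-1/2-\epsilon}$ and $R=n^{c\min\{r,\log n\}}$. An LP decoder of size at most $R$ recovers $X^\star$ $(1/R)$-stably with probability at most $R^{-2}$.*

*In particular, with high probability no member of a fixed list of $R$ such decoders does so.*

*Proof.* Revealing more entries preserves stable recovery, so we may take $p=n^{-1/2-\epsilon}$. Let
$$r_0=\lceil2000/\epsilon\rceil+20,\qquad\bar r=\min\{r,\lfloor(\epsilon/100)\log_2n\rfloor\}.$$
It suffices to prove the theorem with $R=\beta^{-\epsilon/10^4}$, which is at least $n^{c\min\{r,\log n\}}$ for a suitable $c$.

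Condition on the last $r-\bar r$ coordinates of all labels. Condition also on the sets $A,B$ of rows and columns whose first $\bar r$ coordinates are not all zero. Except with probability $e^{-\Omega(n)}$, we have $|A|,|B|\ge0.9n$. Each labeling $\sigma$ now defines a binary matrix $X^\sigma$, and $X^\star=X^{\sigma^\star}$ with $\sigma^\star\sim\nu$. All the $X^\sigma$ agree outside $A\times B$. Take $x_{ij}=(u_i^\star)^Tv_j^\star$, so that $\sigma$ satisfies $E$ exactly when $X^\sigma$ agrees with $X^\star$ on $E$.

*Step 1: many competitors.* Put $\delta=\beta^{1/10}$. Fix $E$ and a pattern of values on $E$, and let $\mathcal{S}$ be the set of labelings with that pattern. The labelings $\sigma^\star\in\mathcal{S}$ for which
$$\nu\{\sigma\in\mathcal{S}:\Phi(X^\sigma)\ge\Phi(X^{\sigma^\star})\}\le\delta$$
have total measure at most $\delta$, as one sees by considering the one with least $\Phi$. At most $R^{450/\epsilon}=\beta^{-0.045}$ choices of $E$ and pattern have $\Gamma^{|E|}\le R^3$. So, except with probability $R^{-3}$, the true labeling avoids all these exceptional sets.

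Fix such a $\sigma^\star$. We may assume $\Phi(X^\star)>-\infty$. Each entry of $X^\sigma$ in $A\times B$ differs from that of $X^\star$ with probability at least $0.4$. By the bounded differences inequality, the two matrices differ in fewer than $n^2/4$ entries with probability $e^{-\Omega(n)}$. Let $\mathcal{G}$ be the set of $\sigma$ for which $\Phi(X^\sigma)\ge\Phi(X^\star)$ and $X^\sigma$ differs from $X^\star$ in at least $n^2/4$ entries. Then
$$\mathbb{E}[1_{\mathcal{G}}\rho_E]\ge\delta/4\qquad\text{whenever }\Gamma^{|E|}\le R^3.\tag{6}$$

*Step 2: slack functions.* Form $Q'$ by adding to $Q$ the two inequalities
$$\ell(X,y)\ge\Phi(X^\star),\qquad\sum_{e}(-1)^{X^\star_e}(X_e-X^\star_e)\ge n^2/4.$$
For each $\sigma\in\mathcal{G}$ choose a point $\xi(\sigma)=(X^\sigma,y^\sigma)\in Q'$.

For each inequality of $Q'$, let $s_t(\sigma)$ be its slack at $\xi(\sigma)$, extended by zero outside $\mathcal{G}$. Discard the slacks that vanish identically. Scale each of the others to have maximum $1$, attained at some $\sigma_t\in\mathcal{G}$. Also put $g_e=1_{\mathcal{G}}\cdot1[X^\sigma_e\ne X^\star_e]$. None of these objects depends on $\Omega$.

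*Step 3: drawing $\Omega$.* We have the following three estimates.

1. By Lemma 6 for $s_t+\beta$ with $\theta=\beta$, all $t$ have $\tilde{\mathbb{E}}s_t\ge-\beta$, except with probability $(R+2)\beta$.
2. By (6) and Lemma 6 for $1_{\mathcal{G}}+\beta$ with $\theta=R^{-3}$, we have $\tilde{\mathbb{E}}1_{\mathcal{G}}\ge\delta/10$, except with probability $R^{-3}$.
3. Given $e\in\Omega\cap(A\times B)$, (4) with $E=\{e\}$ shows that $\tilde{\mathbb{E}}g_e=P_k$. Adding $\beta$ to $g_e$ does not change $P_k$, so Lemma 5 gives $\|P_k\|_2\le2n^{-\epsilon k/3}$. By Chebyshev's inequality, $|\tilde{\mathbb{E}}g_e|\le\beta$ for all $e\in\Omega$, except with probability $n^2\beta^{60}$.

When all three hold, define a signed measure on $\mathcal{G}$ by
$$\Lambda(g)=\tilde{\mathbb{E}}[g1_{\mathcal{G}}]+\beta\sum_tg(\sigma_t).$$
It satisfies $\Lambda(1)\ge\delta/10$ and $\Lambda(s_t)\ge0$ for every $t$. Therefore the affine combination $(X,y)=\Lambda(\xi)/\Lambda(1)$ lies in $Q'$. For $e\in\Omega$,
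$$|X_e-X^\star_e|=\frac{|\Lambda(g_e)|}{\Lambda(1)}\le\frac{10(R+3)\beta}{\delta}\le\frac1R.$$
This $X$ violates Definition 2. The exceptional probabilities sum to at most $R^{-2}$. □

Combining Theorem 1 with Proposition 1 determines the exponent.

**Corollary 1.** *Let $r\to\infty$ with $2^r\le\sqrt n$. Among polynomial-size LP decoders that recover $X^\star$ with high probability and inverse-polynomial tolerance $\eta$, the least achievable exponent of $n$ in the expected number of revealed entries is $3/2$.*

### C. Scope

Our proof needs a positive tolerance, although the tolerance is superpolynomially small when $r\to\infty$. The theorem says that the relaxation is not stably tight. It does not cover algorithms that round a fractional optimum or solve an adaptive sequence of LPs. For fixed $r$, it leaves open what LPs of size greater than $n^{cr}$ can do. We have not optimized the constants.

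## VI. The parity check linear program

The method implemented in [1, Section V-B] solves three LPs and *selects* the checks that receive value $1$. It first uses $s=1$ and deletes the rows and columns declared zero. It then uses $s=2$ and merges those declared equal. Finally it uses $s=3$. It returns the completions that satisfy all selected checks.

Fix $r\ge2$ and assume $p\ge C\log n/n$, with $C=C(r)$ large. The following hold with high probability.

- Each label occurs $(1+o(1))n/2^r$ times on each side. Rows with different labels therefore differ in $(1/2+o(1))n$ columns.
- Each row and column has at most $2np$ revealed entries.
- Each nonzero row and column has a revealed $1$, so the first LP deletes exactly the zero rows and columns.

We work in the remaining submatrix. A *class* is the set of rows with a given label. All statements about rows also hold for columns.

### A. Expansion of the conflict graph

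For a row $i$, let $V_i$ be the set of other rows that do not conflict with $i$. For $I\subseteq V_i$, let $N(I)$ be the set of rows of $V_i$ that conflict with some member of $I$.

**Lemma 7.** *Fix $\delta>0$ and let $p\le n^{-2/5}$. With high probability the following hold for all rows $i$ and classes $\mathcal{C}$.*

*(i) If $i\notin\mathcal{C}$, then $|V_i\cap\mathcal{C}|=(e^{-np^2/2}+o(1))\,n/2^r$.*

*(ii) If $I\subseteq V_i$ is nonempty and lies in one class other than $\mathcal{C}$, then*
$$|N(I)\cap\mathcal{C}|\ge\min\{2^r|I|+1,\ |V_i\cap\mathcal{C}|-\delta n\}.$$

*Proof.* (i) Let $m$ count the revealed columns of row $i$ in which it differs from the rows of $\mathcal{C}$. Chernoff bounds give $(1-p)^m=e^{-np^2/2}+o(1)$, uniformly in $i$. Given row $i$, each row of $\mathcal{C}$ lies in $V_i$ independently with probability $(1-p)^m$. Apply Chernoff bounds again.

(ii) Expose row $i$ and all columns in which it is revealed. This determines $V_i$ and leaves at least $n/3$ unexposed columns that distinguish the two classes. A violation gives a set $J\subseteq V_i\cap\mathcal{C}$ with no conflict with $I$, such that $|J|\ge\delta n$ and $|(V_i\cap\mathcal{C})\setminus J|\le2^r|I|$. Each of those columns independently creates a conflict between $I$ and $J$ with probability at least $(1-e^{-p|I|})(1-e^{-p\delta n})$.

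If $p|I|\le10$, there is no conflict with probability at most $e^{-np|I|/60}$. There are $n^{O(2^r|I|)}$ choices of $(I,J)$ with a given $|I|$. If $p|I|>10$, the probability is at most $(2e^{-10})^{n/3}$, and there are at most $3^n$ choices. For large $C$, the union bound is $o(1/n)$ in both cases. □

### B. The threshold

**Theorem 2.** *Fix $r\ge2$ and $\epsilon>0$. Let $\lambda_r=2\log(2^r-2)$ and $p\ge C(r)\log n/n$. The following hold with high probability.*

*(a) If $np^2\ge\lambda_r+\epsilon$, the method returns exactly $X^\star$.*

*(b) If $np^2\le\lambda_r-\epsilon$, every optimum of the second LP gives value $1/2$ to every candidate check, so none is selected.*

*(c) If $np^2\le10^{-4}$, the method does not return $X^\star$.*

*Proof.* For pairs, (1) reads $Y_{ia}\le1-|X_{ij}-X_{aj}|$. Hence $Y_{ia}+Y_{ib}\le1$ whenever $a,b\in V_i$ conflict. For each $i$ this is the fractional independent set relaxation, whose half-integral structure goes back to [12]. We take $\delta$ small in terms of $r$ and $\epsilon$.

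(a) Split $V_i$ into the rows $V^0$ in the class of $i$ and the remaining rows $V^1$. If $p>n^{-2/5}$, then $V^1$ is empty with high probability. Otherwise Lemma 7(i) gives $|V^1|<|V^0|-\delta n$. Applying Lemma 7(ii) to the largest part of $I$ within one class, we get $|N(I)\cap V^0|>|I|$ for every nonempty $I\subseteq V^1$.

Take $I=\{b\in V^1:Y_{ib}>t\}$. Every $a\in N(I)$ has $1-Y_{ia}>t$, so integrating over $t\in(0,1)$ yields
$$\sum_{b\in V^1}Y_{ib}\le\sum_{a\in V^0}(1-Y_{ia}).$$
Equality holds only if $Y_{ib}=0$ on $V^1$ and $Y_{ia}=1$ on $V^0$. The matrix $X^\star$ attains these bounds for all rows and columns at once. So the second LP selects exactly the true pairs.

With high probability the merged matrix, which has $(2^r-1)^2$ entries, is fully revealed. All later checks are therefore true, and $X^\star$ is the only completion.

(b) By Lemma 7(i), each class now meets $V_i$ in at most $|V_i|/2-2^r\delta n$ rows. Let $I\subseteq V_i$ be nonempty and free of conflicts. Apply Lemma 7(ii) to its largest part within one class. Either $|N(I)|>|I|$ directly, or $N(I)$ misses at most $\delta n$ rows of $V_i$ in each other class. In the second case $|N(I)|>|V_i|/2$, and again $|N(I)|>|I|$ because the two sets are disjoint.

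For $t>0$ the set $I=\{a:Y_{ia}>1/2+t\}$ is free of conflicts, and $Y_{ib}<1/2-t$ on $N(I)$. Integrating gives $\sum_{a\in V_i}(Y_{ia}-1/2)\le0$, with equality only if every term is zero. The matrix $X^\circ$ that equals $1/2$ outside $\Omega$ attains all these bounds.

(c) By (b), nothing is merged, and $X^\circ$ maximizes the pair terms of the third LP. We show that it is the unique maximizer of the triple terms. For feasible $X$, put $\gamma_{ij}=|X_{ij}-1/2|$ and $D=\sum_{(i,j)\notin\Omega}\gamma_{ij}$.

*Gains.* A candidate triple has value $1$ at $X^\circ$ unless some column $j$ is revealed in exactly two of its rows. In that case its value is $1/2$ at $X^\circ$ and at most $1/2+\gamma_{ij}$ at $X$, where $i$ is the third row. The total gain over $X^\circ$ is thus at most $2(np)^2D$.

*Losses.* Call a triple *clean* if no two of its rows share a revealed column. Clean triples have value $1$ at $X^\circ$. Fix $(i,j)\notin\Omega$. Suppose rows $a_0,a_1$ are revealed in column $j$ with values $0,1$, and that $S_0=\{i,a_0,b\}$ and $S_1=\{i,a_1,b\}$ are clean. By (1),
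$$(1-Y_{S_0})+(1-Y_{S_1})\ge|X_{ij}-X_{bj}|+|X_{ij}+X_{bj}-1|\ge2\gamma_{ij}.\tag{7}$$

Each value occurs in column $j$ at least $(1/4-o(1))n$ times. Given row $i$, any other row is revealed at $j$ and shares no revealed column with $i$ with probability at least $p(1-2np^2)$. So with high probability, for all $(i,j)\notin\Omega$, there are at least $np/10$ choices for each of $a_0$ and $a_1$. These exclude at most $12(np)^2$ rows $b$, leaving at least $n/2$.

Sum (7) over all $(i,j)\notin\Omega$ and all these choices. Each clean triple appears at most $24(np)^2$ times, so the total loss is at least $nD/2400$. This exceeds $2(np)^2D$ unless $D=0$.

Every optimum therefore has $X=X^\circ$ and selects every clean triple. Given $i$ and $a_0$, only $(1+o(1))n/2^r<n/2$ rows $b$ complete a true check. So a false check is selected, and $X^\star$ is excluded. □

### C. Comparison with the experiments

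The experiments in [1] use $p=\kappa r(2n-r)/n^2$. The threshold in Theorem 2 corresponds to $\kappa\sim\sqrt{\lambda_rn}/(2r)$, and part (c) shows that $\kappa$ must grow like $\sqrt n$. The theorem is asymptotic, but at $n=100$ and $r=5$ the equation $np^2=\lambda_r$ gives $\kappa\approx2.7$. This is consistent with the success reported there for $\kappa\ge3$.
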